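# Two-sided sensitivity analysis of semidefinite programs without strong duality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a feasible semidefinite program (SDP) of order $n$ with finite optimal value, and a feasible right-hand side perturbation of norm $\epsilon$. The Hölder bound obtained from facial reduction controls only how much the optimal value can improve. We bound the change in both directions. Suppose that the optimal value is continuous at the given data under feasible perturbations. Then it changes by $O(\epsilon^\gamma)$, where $\gamma=2^{-O(n^2)}$ if the dual is strictly feasible, and $\gamma=2^{-O(n^2\log n)}$ in general.

For strictly feasible duals we characterize this continuity, and we show that $n^2$ is the right order: some instances with degree of singularity one admit no exponent above $2^{-(1/64-o(1))n^2}$. In contrast, when the dual is feasible but unattained, the largest improvement exceeds the duality gap by a term of exact order $\epsilon^{p/q}$ with $q\le 2^{n-1}$. We determine all the fractions $p/q$ that occur for given bounds on the order and on the number of variables.

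## 1 Introduction

We study how far the optimal value of a semidefinite maximization problem can move under small feasible perturbations of its right-hand side. Cheung and Wolkowicz [7] treat this question without strong duality. For a zero duality gap and an unattained dual, their Theorem 4.10 bounds the *increase* of the optimal value by $O(\epsilon^{1/2^d})$. Here $\epsilon$ is the norm of the perturbation and $d\le n-1$ is the degree of singularity. The theorem gives no bound on the *decrease*. We show that the two directions behave very differently.

- *Case 1: increase.* If the dual is feasible and unattained, the largest increase equals the duality gap plus a term of exact order $\epsilon^\gamma$. We list all possible $\gamma$. They lie in $[2^{1-n},1-2^{1-n}]$.
- *Case 2: decrease.* The largest decrease need not tend to zero. For strictly feasible duals we characterize when it does, and we show that the worst Hölder exponent is then $2^{-\Theta(n^2)}$.

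The general perturbation theory of conic programs is presented in [5]. The exponent $1/2^d$ comes from the error bound of Sturm [17]. Its relation to slow convergence is studied in [15], and explicit constants are derived in [8]. Tsuchiya, Lourenço, Muramatsu and Okuno [18, 19] analyze the limits of the optimal value when the primal and the dual are relaxed together. Sekiguchi and Waki [13] give conditions for continuity when the coefficient matrices are also perturbed. That a concave function can be discontinuous on the boundary of its domain is classical [12, Section 10].

### 1.1 Preliminaries

Let $\mathbb S^n$, $n\ge2$, be the space of real symmetric matrices with the trace inner product. We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_2$ for the spectral norm. The notation $f\asymp g$ means that $f=O(g)$ and $g=O(f)$ as $\epsilon\downarrow0$. Our primal-dual pair is

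$$v_{\rm P}:=\sup_y\{b^Ty: Z(y):=C-\mathcal A^*y\succeq0\},\tag{P}$$

$$v_{\rm D}:=\inf_X\{\langle C,X\rangle:\mathcal A(X)=b,\ X\succeq0\},\tag{D}$$

where $\mathcal A^*y=\sum_{j=1}^m y_jA_j$. The feasible region of (D) is denoted by $\mathcal F_{\rm D}$. A problem satisfies the *Slater condition* if its matrix inequality can be satisfied strictly.

**Assumption 1.1** *Problem (P) has a feasible point, and $v_{\rm P}<\infty$.*

This assumption is in force throughout. It implies $b\perp\ker\mathcal A^*$. We may therefore take $\mathcal A^*$ injective, so that $m\le n^2$. Define

$$\operatorname{val}(S):=\sup_y\{b^Ty: Z(y)\succeq S\}.\tag{P$_S$}$$

Let $\mathcal P$ be the set of $S$ for which (P$_S$) is feasible. Let $\mathcal P^\circ$ be the open convex set of $S$ for which it satisfies the Slater condition. The largest increase and the largest decrease are

$$\omega_\pm(\epsilon):=\sup\{\pm(\operatorname{val}(S)-v_{\rm P}): S\in\mathcal P,\ \|S\|_2\le\epsilon\}.$$

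We call val *continuous at* $0$ if both tend to zero with $\epsilon$. By monotonicity, $\omega_+(\epsilon)=\operatorname{val}(-\epsilon I)-v_{\rm P}$.

Let $\Gamma(n,m)$ be the set of fractions $p/q\in(0,1)$, in lowest terms, such that

$$q\le2^m\qquad\text{and}\qquad q\le\begin{cases}2^{n-2}&\text{if $q$ is odd,}\\ 2^{n-1}&\text{if $q$ is even.}\end{cases}$$

If (D) is feasible and $v_{\rm D}$ is unattained, we prove that

$$\omega_+(\epsilon)=v_{\rm D}-v_{\rm P}+(\kappa+o(1))\epsilon^\gamma\quad\text{for some }\kappa>0,\ \gamma\in\Gamma(n,m).\tag{1.1}$$

If val is continuous at $0$, we prove that small $S\in\mathcal P$ satisfy

$$|\operatorname{val}(S)-v_{\rm P}|=\begin{cases}O\big(\|S\|^{2^{-cn^2}}\big)&\text{if (D) satisfies the Slater condition,}\\[2pt] O\big(\|S\|^{2^{-cn^2\log n}}\big)&\text{in general,}\end{cases}\tag{1.2}$$

where $c$ is an absolute constant. (See Theorems 4.2 and 4.4.)

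**Remark 1.2** *For fixed $S\in\mathcal P$, concavity gives $\operatorname{val}(\epsilon S)\ge v_{\rm P}-O(\epsilon)$. So a large decrease is visible only when the direction of the perturbation varies with its size.*

### 1.2 Main Contributions

Our main result is the two-sided bound (1.2) together with a matching family of instances (Theorem 4.5). For strictly feasible duals we also give a necessary and sufficient condition for the continuity hypothesis (Theorem 4.3).

The bound uses quantifier elimination, a standard source of Łojasiewicz exponents [14]. Related algebraic estimates for the central path appear in [2]. The instances are the main new construction. The example of Sturm [17] spends one row of the matrix on each squaring, whereas we fit about $n^2/64$ successive squarings into a matrix of order $n$. This is similar in spirit to Strassen's degeneration of matrix multiplication to quadratically many independent products [16], although we need an exact triangular identity.

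The list $\Gamma(n,m)$ in (1.1) is exact (Theorem 4.2). We also show that every rational exponent in $(0,1)$ occurs with $d\le2$ (Example 2.6). Hence the exponent $1/2^d$ in [7, Theorem 4.10] is not valid as stated. The case of a strictly feasible dual, [7, Proposition 4.8], is not affected.

### 1.3 Outline

Section 2 collects known tools and gives examples. Section 3 constructs the chain of squarings. The main results are proved in Section 4. A lemma on families of norms is deferred to the Appendix.

## 2 Duality, Semialgebraic Functions and Mediated Sets

### 2.1 Duality and facial reduction

Standard conic duality [5] gives

$$\operatorname{val}(S)=\inf\{\langle C-S,X\rangle:X\in\mathcal F_{\rm D}\}\tag{2.1}$$

in each of the following situations:

- $S\in\mathcal P^\circ$. The infimum is then attained if it is finite.
- $S\in\mathcal P$ and (D) satisfies the Slater condition. Problem (P$_S$) then has an optimal solution.

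Consequently $\operatorname{val}(-\epsilon I)\to v_{\rm D}$, and $\operatorname{val}(-\epsilon I)=v_{\rm D}+O(\epsilon)$ if $v_{\rm D}$ is attained. If (D) satisfies the Slater condition, then also

$$\lim_{\sigma\downarrow0}\operatorname{val}(S-\sigma I)=\operatorname{val}(S)\quad\text{for all }S\in\mathcal P.\tag{2.2}$$

A step of *facial reduction* uses a matrix $D$ with $\mathcal A(D)=0$ and $\langle C,D\rangle=0$ whose restriction to the current face of $\mathbb S^n_+$ is nonzero and positive semidefinite. The face is then intersected with $D^\perp$. The *degree of singularity* is the least number of steps needed to reach the minimal face containing the feasible slacks $Z(y)$. Strong duality holds relative to that face. In coordinates, this reads as follows.

**Proposition 2.1 ([6, 9])** *Let $S\in\mathcal P$ and $\mu\in\mathbb R$. Then $\operatorname{val}(S)\le\mu$ if, and only if, there exist an orthogonal matrix $T$, a partition $I_1,\dots,I_{k+1}$ of $\{1,\dots,n\}$ with $I_{k+1}$ possibly empty, matrices $G_1,\dots,G_k\succ0$ and $G_{k+1}\succeq0$, and a number $\mu'\le\mu$, such that the following linear system in $D_1,\dots,D_k,X\in\mathbb S^n$ is solvable:*

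$$\begin{aligned}&\mathcal A(D_i)=0,&&\langle C-S,D_i\rangle=0,&&(T^TD_iT)[I_i\cup\dots\cup I_{k+1}]=\operatorname{Diag}(G_i,0),\\ &\mathcal A(X)=b,&&\langle C-S,X\rangle=\mu',&&(T^TXT)[I_{k+1}]=G_{k+1}.\end{aligned}\tag{2.3}$$

*Square brackets denote principal submatrices.*

### 2.2 Semialgebraic functions

A semialgebraic function of $\epsilon>0$ has a convergent Puiseux expansion at $0$. So it either vanishes near $0$ or equals $(\kappa+o(1))\epsilon^\gamma$ with $\kappa\ne0$ and $\gamma\in\mathbb Q$. We call $\gamma$ its *order*. A semialgebraic family of nonempty sets has a semialgebraic selection. See [3, 4] for these facts.

**Theorem 2.2 ([3, Theorem 14.16])** *Let $\mathcal T\subseteq\mathbb R^2$ be defined by $k$ existential quantifiers followed by a Boolean combination of sign conditions on real polynomials of degree at most $r$, where $r\ge2$. Then $\mathcal T$ has a quantifier-free description by polynomials of degree at most $r^{O(k)}$.*

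### 2.3 Mediated sets

Following Reznick [11] and Wang [20], call a finite set $\mathcal M\subset(0,1)$ *mediated* if each of its points is the midpoint of two distinct points of $\mathcal M\cup\{0,1\}$. The empty set is allowed.

**Lemma 2.3 ([20])**

1. *The points of a mediated set of size $k$ are rational, with a common denominator at most $2^k$.*
2. *Every reduced fraction $p/q\in(0,1)$ lies in a mediated set of size $\lceil\log_2q\rceil$.*

**Proof.** Item 2 is [20, Corollary 21]. Item 1 is the determinant argument of [20, Theorem 11], which we recall. The midpoint equations have the form $(2I-B)w=e$, with $B\ge0$ and $e$ integral. The matrix $B/2$ describes a random walk that can reach $\{0,1\}$ from every point, so its spectral radius is less than one. Hence

$$\det(I-B/2)=\exp\Big(-\sum_{j\ge1}\operatorname{tr}\big((B/2)^j\big)/j\Big)\in(0,1].$$

By Cramer's rule, $\det(2I-B)\le2^k$ is a common denominator. $\square$

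### 2.4 Examples

**Example 2.4 (A small perturbation imposes an arbitrary bound.)** For $\tau\ge0$ and $\sigma>0$,

$$\begin{bmatrix}y&0\\0&0\end{bmatrix}+\begin{bmatrix}0&\sigma\sqrt\tau\\ \sigma\sqrt\tau&\sigma^2\end{bmatrix}\succeq0\iff y\ge\tau.$$

The perturbation tends to zero with $\sigma$. Thus $\sup\{-y:\operatorname{Diag}(y,0)\succeq0\}$ has $\omega_-\equiv+\infty$, although strong duality holds. This is the classical discontinuity of a quadratic-over-linear function [12, Section 10].

**Example 2.5 (A prescribed order of increase.)** Let $\gamma=p/q\in\Gamma(n,m)$. Use Lemma 2.3 to choose a mediated set $\mathcal M$ as follows.

- If $q$ is odd, let $\gamma\in\mathcal M$ and $|\mathcal M|=\lceil\log_2q\rceil$.
- If $q>2$ is even, let $\mathcal M$ contain the fractional part of $2\gamma$, with $|\mathcal M|=\lceil\log_2q\rceil-1$.
- If $q=2$, let $\mathcal M=\emptyset$.

Put $\Lambda=\mathcal M\cup\{0,1\}$ and $r=|\Lambda|\le n$. The set $\mathcal M\cup\{\gamma\}$ has at most $m$ points. Each of its points $s$ is the midpoint of some $s^-<s^+$ in $\Lambda$. Let $E_{ww'}$ be the matrix units indexed by $\Lambda$. We maximize $y_\gamma$ subject to

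$$Z(y)=E_{00}+\sum_{s\in\mathcal M}y_sE_{ss}+\frac1r\sum_{s\in\mathcal M\cup\{\gamma\}}y_s(E_{s^-s^+}+E_{s^+s^-})\succeq0.$$

We claim that $\operatorname{val}(-\epsilon I)\asymp\epsilon^\gamma$. For $y_s=\epsilon^s$, congruence by $\operatorname{Diag}(\epsilon^{-w/2})$ makes $Z(y)+\epsilon E_{11}$ diagonally dominant with unit diagonal. This gives the lower bound.

For the upper bound, let $Z(y)\succeq-\epsilon I$ with $\epsilon\le1$. Set $\zeta_w=\max\{1,(Z(y)_{ww}+\epsilon)/\epsilon^w\}$, so that $\zeta_0\le2$ and $\zeta_1=1$. The $2\times2$ minors give

$$|y_s|\le r\epsilon^s\sqrt{\zeta_{s^-}\zeta_{s^+}}\quad(s\in\mathcal M\cup\{\gamma\}),\qquad \zeta_s\le(r+1)\sqrt{\zeta_{s^-}\zeta_{s^+}}\quad(s\in\mathcal M).$$

Take $K$ large, depending only on $\Lambda$. The value of $\log\zeta_w+Kw^2$ at each $s\in\mathcal M$ is then smaller than the average of its values at $s^\pm$. Its maximum is therefore attained at $0$ or $1$. So all $\zeta_w$ are bounded, and $y_\gamma=O(\epsilon^\gamma)$.

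Since $y=0$ is feasible, Section 2.1 gives $v_{\rm P}=v_{\rm D}=0$. Since $\gamma<1$, the value $v_{\rm D}$ is unattained.

**Example 2.6 (Any rational order with degree of singularity at most two.)** In Example 2.5, append an index $*$ and a variable $y_*$. Set

$$Z_{**}=y_*,\qquad Z_{1*}=Z_{*1}=\sum_{s\in\mathcal M}y_s,$$

and let the other new entries be zero. Every $y$ that was strictly feasible for $S=-\epsilon I$ remains feasible when $y_*$ is large. Hence $\operatorname{val}(-\epsilon I)$ is unchanged, and again $v_{\rm P}=v_{\rm D}$ with $v_{\rm D}$ unattained.

Two facial reduction steps, with the matrices

$$E_{11}\qquad\text{and}\qquad\sum_{s\in\mathcal M}E_{ss}-\tfrac12(E_{1*}+E_{*1}),$$

leave only the indices $0$ and $*$. (The second step is omitted if $\mathcal M=\emptyset$.) The slack $E_{00}+E_{**}$ is feasible, so $d\le2$. The choice $\gamma=1/8$ gives a matrix of order $5$ for which the increase is not $O(\epsilon^{1/4})$.

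## 3 Quadratically many squarings in one matrix inequality

Fix an integer $g\ge2$, and put $N=g^2$ and $h=4g-3$.

### 3.1 A technical lemma

We first show that the square of one $h\times h$ matrix contains $N$ scalar squares in triangular form.

**Lemma 3.1** *There exist an injective linear map $H:\mathbb R^N\to\mathbb S^h$ and linear functionals $\ell_1,\dots,\ell_N$ on $\mathbb S^h$, all with rational coefficients, such that*

$$\ell_k\big(H(x)^2\big)=x_k^2\quad\text{whenever }x_{k+1}=\dots=x_N=0.$$

**Proof.** For $0\le\beta<g$, define the polynomial

$$p_\beta(u)=\sum_{\alpha=0}^{g-1}x_{g\beta+\alpha+1}u^\alpha.$$

Let $H(x)$ be the symmetric band matrix with $H(x)_{i,i+\beta}=p_\beta(i)$ for $0\le\beta<g$, and with zeros outside these bands. Each band has at least $g$ entries, so $H$ is injective. For $k=g\beta+\alpha+1$ with $0\le\alpha,\beta<g$, set

$$\ell_k(W)=\frac1{(2\alpha)!}\sum_{j=0}^{2\alpha}(-1)^j\binom{2\alpha}{j}W_{1+j,\,1+j+2\beta}.$$

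All indices are at most $1+2\alpha+2\beta\le h$.

Suppose that $x_j=0$ for $j>k$. Then the bands of $H(x)$ beyond $\beta$ vanish. Moreover, $p_\beta$ has degree at most $\alpha$, and its coefficient of $u^\alpha$ is $x_k$. Only the index $i+\beta$ contributes to the $(i,i+2\beta)$ entry of the square, so

$$\big(H(x)^2\big)_{i,i+2\beta}=p_\beta(i)\,p_\beta(i+\beta).$$

This is a polynomial in $i$ of degree at most $2\alpha$, and its coefficient of $i^{2\alpha}$ is $x_k^2$. The finite difference $\ell_k$ extracts that coefficient. $\square$

### 3.2 Forcing the chain of squares

For $t\in\mathbb R$ and $W\in\mathbb S^h$, define

$$x(t,W):=\big(t,\ell_1(W),\dots,\ell_{N-1}(W)\big),\qquad \mathcal W:=\{(t,W):W\succeq H(x(t,W))^2\}.$$

By the Schur complement, $\mathcal W$ is described by a linear matrix inequality of order $2h$. Near the origin, minimizing $\operatorname{tr}W$ for fixed $t$ carries out all the squarings.

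**Proposition 3.2** *There exist $t_0>0$, a rational $\delta>0$ and an analytic curve $\xi:(-t_0,t_0)\to\mathbb R^N$ with $\xi(0)=0$ such that the following hold for $W_t:=H(\xi(t))^2$ and $f(t):=\operatorname{tr}W_t$.*

1. *We have $x(t,W_t)=\xi(t)$, so $(t,W_t)\in\mathcal W$. Also $\xi_N(t)=t^{2^{N-1}}(1+O(t))$. On $(0,t_0)$, the function $\xi_N$ is positive and $f$ is strictly increasing.*
2. *If $(t,W)\in\mathcal W$ and $\operatorname{tr}W\le\delta$, then $|t|<t_0$ and $\operatorname{tr}W\ge f(t)$. Equality holds only for $W=W_t$.*
3. *The points with $W\succ H(x(t,W))^2$ are dense in $\mathcal W$.*

**Proof.** Let $Q(u):=x(0,H(u)^2)$, a homogeneous quadratic map on $\mathbb R^N$. By the implicit function theorem, the equation

$$\xi=te_1+Q(\xi)$$

has an analytic solution $\xi(t)=te_1+O(t^2)$. This equation says that $x(t,W_t)=\xi(t)$.

By Lemma 3.1, each monomial of $\ell_k(H(u)^2)-u_k^2$ contains some $u_j$ with $j>k$. Hence

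$$|\xi_{k+1}-\xi_k^2|\le O(|t|)\max_{j>k}|\xi_j|,\qquad1\le k<N.\tag{3.1}$$

We claim that for small $t$ the maximum in (3.1) equals $|\xi_{k+1}|$. This is clear for $k=N-1$. If it holds for $k$, then (3.1) gives

$$\xi_{k+1}=\xi_k^2(1+O(t)).\tag{3.2}$$

So $|\xi_{k+1}|\le|\xi_k|$, and the claim holds for $k-1$. Thus (3.2) holds for all $k$, which gives the formula for $\xi_N$. The function $f$ is analytic, with $f(t)=\|H(e_1)\|^2t^2+O(t^3)$. Item 1 follows for small $t_0$.

For item 2, write $x=x(t,W)$ and $E=W-H(x)^2\succeq0$. The constants below do not depend on $\delta$. Since $\|H(x)\|^2\le\delta$ and $H$ is injective, $\|x\|=O(\sqrt\delta)$. For small $\delta$ it follows that $|t|<t_0$, and that $\xi=\xi(t)$ has norm $O(\sqrt\delta)$. Now

$$x-\xi=Q(x)-Q(\xi)+x(0,E),\qquad\|Q(x)-Q(\xi)\|\le O(\sqrt\delta)\,\|x-\xi\|.$$

For small $\delta$ this gives $\|x-\xi\|=O(\operatorname{tr}E)$. Therefore

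$$\operatorname{tr}W-f(t)=\operatorname{tr}E+\|H(x)\|^2-\|H(\xi)\|^2\ge\big(1-O(\sqrt\delta)\big)\operatorname{tr}E\ge\tfrac12\operatorname{tr}E.$$

If $\operatorname{tr}W=f(t)$, then $E=0$, so $x=\xi$ and $W=W_t$.

Finally, $(0,\sigma I)$ satisfies the inequality strictly for small $\sigma>0$, because $H(x(0,\sigma I))^2=O(\sigma^2)$. Convex combinations with this point prove item 3. $\square$

## 4 Main results

### 4.1 Case 1: increase of the optimal value

We rescale the variables and the matrix by powers of $\epsilon$, and show that the exponents form a mediated set. Midpoint relations between exponents also arise for tropical spectrahedra [1] and in the study of large SDP solutions [10]. The next lemma shows that a fixed basis suffices for the rescaling.

**Lemma 4.1** *Let $N_\epsilon$, $\epsilon>0$, be norms on $\mathbb R^r$. Suppose that $N_\epsilon(z)$ is semialgebraic in $(\epsilon,z)$ and nondecreasing in $\epsilon$. Then there exist a basis $e_1,\dots,e_r$ and rationals $a_i\ge0$ such that*

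$$N_\epsilon\Big(\sum_iz_ie_i\Big)\asymp\sum_i|z_i|\epsilon^{a_i},\quad\text{uniformly in }z.$$

*The basis may be chosen to be orthonormal, or to contain a prescribed nonzero vector.*

The proof is in Appendix A.

**Theorem 4.2** *Suppose that (P) and (D) are feasible and that $v_{\rm D}$ is unattained. Then*

$$\operatorname{val}(-\epsilon I)=v_{\rm D}+(\kappa+o(1))\epsilon^\gamma\quad\text{for some }\kappa>0\text{ and }\gamma\in\Gamma(n,m).$$

*Conversely, each $\gamma\in\Gamma(n,m)$ occurs for such an instance with zero duality gap, order at most $n$, and at most $m$ variables.*

**Proof.** The converse is Example 2.5. We prove the first statement in three steps.

*Step 1: normalization.* Since $v_{\rm D}$ is unattained, the minimal face containing $\mathcal F_{\rm D}$ is not $\{0\}$. Write it as $P\,\mathbb S^r_+P^T$ with $P^TP=I$. Replace $Z(y)$ by $P^TZ(y)P$, and discard redundant variables. The primal stays feasible. By (2.1), the function $F(\epsilon):=\operatorname{val}(-\epsilon I)$ is unchanged. The value $v_{\rm D}$ is unchanged and still unattained, and $n$ and $m$ do not increase.

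The new dual satisfies the Slater condition, so the new primal attains the value $v_{\rm D}$. After a translation of $y$, we may assume that $C\succeq0$ and $v_{\rm D}=0$. Then $b\ne0$, for otherwise $X=0$ would be optimal. Define

$$Y_\epsilon:=\{y:Z(y)+\epsilon I\succeq0,\ b^Ty\ge0\}.$$

These convex sets increase with $\epsilon$, contain $0$ and have nonempty interior. They are compact, since a positive definite $\hat X\in\mathcal F_{\rm D}$ satisfies $\langle\hat X,Z(y)\rangle\le\langle\hat X,C\rangle$ on $Y_\epsilon$.

The function $F(\epsilon)=\max_{Y_\epsilon}b^Ty$ is positive and semialgebraic, and it tends to $0$. So it has an order $\gamma>0$. The minimizers $X_\epsilon$ in (2.1) satisfy $\langle C,X_\epsilon\rangle+\epsilon\operatorname{tr}X_\epsilon=F(\epsilon)$. If $\gamma\ge1$, they would be bounded, and a cluster point would solve (D). Hence $\gamma<1$.

*Step 2: a limit inequality.* Apply Lemma 4.1 to the two families of norms

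$$z\mapsto\max_{y\in Y_\epsilon}|z^Ty|\qquad\text{and}\qquad u\mapsto\max_{y\in Y_\epsilon}\big(u^T(Z(y)+\epsilon I)u\big)^{1/2}.$$

For the first, take a basis that starts with $b$, and call the exponents $s_1,\dots,s_m$. For the second, take an orthonormal basis, and call the exponents $w_1/2,\dots,w_n/2$. In the corresponding coordinates, $b^Ty=y_1$ and $s_1=\gamma$. The second norm lies between $\sqrt\epsilon\|u\|$ and $O(\|u\|)$, so $0\le w_i\le1$.

Put $R_\epsilon=\operatorname{Diag}(\epsilon^{s_j})$ and $T_\epsilon=\operatorname{Diag}(\epsilon^{-w_i/2})$, and define

$$L_\epsilon(x):=T_\epsilon\big(Z(R_\epsilon x)+\epsilon I\big)T_\epsilon,\qquad K_\epsilon:=R_\epsilon^{-1}Y_\epsilon=\{x:L_\epsilon(x)\succeq0,\ x_1\ge0\}.$$

By the choice of the bases,

$$\max_{x\in K_\epsilon}|z^Tx|\asymp\|z\|,\qquad\max_{x\in K_\epsilon}u^TL_\epsilon(x)u\asymp\|u\|^2.\tag{4.1}$$

So for small $\epsilon$ the sets $K_\epsilon$ are uniformly bounded, $\operatorname{conv}(K_\epsilon\cup-K_\epsilon)$ contains a fixed ball, and $L_\epsilon$ is uniformly bounded on $K_\epsilon$. Since $0\in K_\epsilon$, the coefficients of $L_\epsilon$ are bounded. As $\epsilon T_\epsilon^2$ is bounded, so is $T_\epsilon CT_\epsilon$.

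Every entry of $T_\epsilon CT_\epsilon$, $\epsilon T_\epsilon^2$ and $\epsilon^{s_j}T_\epsilon A_jT_\epsilon$ is a constant times a power of $\epsilon$. Hence $L_\epsilon$ converges to an affine map $L_0(x)=C^0+\sum_jx_jA^0_j$, where

$$C^0_{ik}=0\ \text{ unless }w_i=w_k\in\{0,1\},\qquad(A^0_j)_{ik}=0\ \text{ unless }w_i+w_k=2s_j.\tag{4.2}$$

Let $K$ be a Hausdorff limit of the sets $K_\epsilon$ along some sequence $\epsilon\downarrow0$. Since $0\in K$, (4.1) shows that $K$ has nonempty interior. It also shows that, for each $u\ne0$, the affine function $u^TL_0(x)u$ is nonnegative on $K$ and not identically zero. Thus $L_0\succ0$ on the interior of $K$. Fix an interior point $\hat x$ with no zero coordinate, and note that $\hat x_1>0$. Then

$$\text{there is no }v\ne0\text{ with }v_1\ge0\text{ and }\textstyle\sum_jv_jA_j^0\succeq0.\tag{4.3}$$

Indeed, for such a $v$ and any $\tau>0$, the point $\hat x+\tau v$ would lie in $K_\epsilon$ for all small $\epsilon$. This contradicts uniform boundedness.

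*Step 3: midpoints.* Let $\Lambda=\{w_1,\dots,w_n\}$, and let $s\in(0,1)$ be one of the $s_j$. We claim that $s$ is the midpoint of two distinct points of $\Lambda$.

Suppose not. By (4.2), every $A^0_j$ with $s_j=s$ is supported on the diagonal block $\{i:w_i=s\}$, which may be empty. The matrix $C^0$ and the other $A^0_j$ vanish on that block. Set $v_j=\hat x_j$ if $s_j=s$, and $v_j=0$ otherwise. Then $\sum_jv_jA^0_j$ is that block of $L_0(\hat x)$, padded with zeros. This contradicts (4.3) and proves the claim.

Since $L_0(\hat x)$ has a positive diagonal, (4.2) shows that every point of $\mathcal M:=\Lambda\cap(0,1)$ is one of the $s_j$. So both $\mathcal M$ and $\mathcal M\cup\{\gamma\}$ are mediated. The latter set has at most $m$ points. By Lemma 2.3, the denominator of $\gamma$ is at most $2^m$.

The claim for $s=\gamma$ gives $|\Lambda|\ge2$. The smallest and largest points of $\Lambda$ are not midpoints, so they are $0$ and $1$. Thus $|\mathcal M|\le n-2$. As $2\gamma$ is a sum of two points of $\Lambda$, its denominator is at most $2^{n-2}$ by Lemma 2.3. Hence $\gamma\in\Gamma(n,m)$. $\square$

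### 4.2 Case 2(a): decrease of the optimal value and the two-sided bound

By Example 2.4, a two-sided bound requires a hypothesis. For a strictly feasible dual, the exact condition is a limiting form of complementary slackness. Let $\Pi_X$ be the orthogonal projector onto the range of $X$, and put

$$\mathcal R:=\operatorname{cl}\{\Pi_X:X\in\mathcal F_{\rm D}\}.$$

**Theorem 4.3** *Suppose that (P) is feasible and that (D) satisfies the Slater condition. Then* val *is continuous at $0$ if, and only if, every feasible $y$ with $Z(y)\Pi=0$ for some $\Pi\in\mathcal R$ is optimal for (P).*

**Proof.** Let $y$ be feasible with $Z(y)\Pi=0$, where $\Pi=\lim_j\Pi_{X_j}$ and $X_j\in\mathcal F_{\rm D}$. Set

$$S_j:=Z(y)-(I-\Pi_{X_j})Z(y)(I-\Pi_{X_j}).$$

Then $S_j\to0$. The slack $Z(y)-S_j$ is positive semidefinite and complementary to $X_j$, so $\operatorname{val}(S_j)=b^Ty$. Continuity therefore forces $b^Ty=v_{\rm P}$.

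Conversely, suppose that val is not continuous at $0$. Since $v_{\rm P}=v_{\rm D}$, we have $\omega_+\to0$. So there exist $\mu<v_{\rm P}$ and $S_j\to0$ in $\mathcal P$ with $\operatorname{val}(S_j)<\mu$. By (2.2), we may take $S_j\in\mathcal P^\circ$.

On $\mathcal P^\circ$ the function val is finite and concave, hence continuous. Also $\operatorname{val}(-I/j)>\mu$. So the segment from $S_j$ to $-I/j$ contains some $S_j'\in\mathcal P^\circ$ with $\operatorname{val}(S'_j)=\mu$. Take a primal-dual optimal pair $(y_j,X_j)$ for $S_j'$. Then

$$b^Ty_j=\mu,\qquad(Z(y_j)-S'_j)\Pi_{X_j}=0.$$

Pairing the slacks with a positive definite point of $\mathcal F_{\rm D}$ shows that the $y_j$ are bounded. Any cluster point $(y,\Pi)$ of $(y_j,\Pi_{X_j})$ has $y$ feasible, $\Pi\in\mathcal R$, $Z(y)\Pi=0$ and $b^Ty=\mu<v_{\rm P}$. $\square$

**Theorem 4.4** *There is an absolute constant $c$ with the following property. Suppose that (P) satisfies Assumption 1.1 and that* val *is continuous at $0$. Then there exist $\kappa,\bar\epsilon>0$ such that*

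$$|\operatorname{val}(S)-v_{\rm P}|\le\kappa\|S\|^\gamma\quad\text{for all }S\in\mathcal P\text{ with }\|S\|\le\bar\epsilon.$$

*Here $\gamma=2^{-cn^2}$ if (D) satisfies the Slater condition, and $\gamma=2^{-cn^2\log n}$ in general.*

**Proof.** Continuity gives $v_{\rm D}=v_{\rm P}$. So $\omega_+(\epsilon)=O(\epsilon^{2^{1-n}})$, by Section 2.1 if $v_{\rm D}$ is attained and by Theorem 4.2 otherwise. It remains to bound the semialgebraic function

$$\psi(\epsilon):=\sup\{v_{\rm P}-\operatorname{val}(S):S\in\mathcal P,\ \|S\|<\epsilon\}.$$

We may assume that $\psi$ does not vanish near $0$. By continuity it has an order $\theta>0$. We will write $\psi(\epsilon)=\sup\{\eta:(\epsilon,\eta)\in\mathcal T\}$ for a planar set $\mathcal T$ that has a quantifier-free description of controlled degree $\Delta$.

Suppose first that (D) satisfies the Slater condition. Let $\mathcal T$ consist of the pairs $(\epsilon,\eta)$ for which there exist $y$, $S$ and $U,V\in\mathbb R^{n\times n}$ with

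$$Z(y)-S=UU^T,\quad\mathcal A(VV^T)=b,\quad U^TV=0,\quad\|S\|^2<\epsilon^2,\quad\eta=v_{\rm P}-b^Ty.$$

The first three equations imply $\operatorname{val}(S)=b^Ty$, and they are solvable for every $S\in\mathcal P^\circ$. By (2.2), the supremum of $\eta$ is $\psi(\epsilon)$. There are $O(n^2)$ quantified variables, and all polynomials have degree at most two. Theorem 2.2 gives $\Delta=2^{O(n^2)}$.

In general, let $\mathcal T$ consist of the pairs for which there exist $y$ and $S$ with

$$Z(y)\succeq S,\qquad\|S\|^2<\epsilon^2,\qquad\operatorname{val}(S)\le v_{\rm P}-\eta.$$

Express the last condition by Proposition 2.1. For each partition, (2.3) consists of $O(n^3)$ linear equations whose coefficients have degree at most two in $(S,T,G_i,\mu')$. Its solvability is an equality of two ranks, and hence a Boolean condition on minors of degree $O(n^3)$. Definiteness and semidefiniteness are also expressed by minors. The remaining quantified variables $y,S,T,G_i,\mu'$ have $O(n^2)$ entries in total. Theorem 2.2 gives $\Delta=2^{O(n^2\log n)}$.

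In both cases $(\epsilon,\psi(\epsilon))$ is a boundary point of $\mathcal T$ for small $\epsilon>0$. So one nonzero polynomial of degree at most $\Delta$ vanishes at these points along a sequence $\epsilon\downarrow0$. Two of its monomials, $\epsilon^i\eta^j$ and $\epsilon^{i'}\eta^{j'}$ with $j\ne j'$, must then have the same order at $\eta=\psi(\epsilon)$. Hence $\theta=(i-i')/(j'-j)\ge1/\Delta$. $\square$

### 4.3 Case 2(b): the order $n^2$ is attained

**Theorem 4.5** *Let $n\ge19$ and $g=\lfloor(n-3)/8\rfloor$. There is an instance of (P) of order $n$, with rational data, that has the following properties.*

1. *The feasible region is compact, the degree of singularity is one, and (D) satisfies the Slater condition.*
2. *We have $v_{\rm P}=v_{\rm D}=0$, the value $v_{\rm D}$ is unattained, and $\omega_+(\epsilon)\asymp\epsilon^{1/2}$.*
3. *The function* val *is continuous at $0$.*
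4. *For all sufficiently small $\epsilon>0$, we have $\omega_-(\epsilon)\ge\epsilon^{2^{2-g^2}}$.*

**Proof.** We use the notation of Section 3. The variables are $t,\varphi,z\in\mathbb R$ and $W\in\mathbb S^h$, and we write $x=x(t,W)$. The objective is $z-\varphi$. The diagonal blocks of $Z$ are

$$B_1=\begin{bmatrix}W&H(x)\\H(x)&I\end{bmatrix},\qquad B_2=\begin{bmatrix}\varphi&0\\0&x_N\end{bmatrix},\qquad B_3=t-\varphi,$$

$$B_4=\begin{bmatrix}t&0\\0&0\end{bmatrix},\qquad B_5=\begin{bmatrix}\delta-\operatorname{tr}W&0\\0&0\end{bmatrix},\qquad B_6=\begin{bmatrix}1&z\\z&0\end{bmatrix}.$$

Their orders add up to $2h+9=8g+3$. Append scalar blocks equal to $1$ to reach order $n$. Fill every symmetric pair of entries outside the diagonal blocks with a new free variable. These variables can match the corresponding entries of any $S$. So $(t,W,\varphi,z)$ extends to a feasible point of (P$_S$) exactly when each block dominates the corresponding block of $S$. We suppress the free variables from now on.

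*Item 1.* The origin is feasible. Consider any feasible point of (P$_S$) with $\|S\|_2\le1$. The blocks $B_1$ and $B_5$ bound $W$. Then $B_1$ bounds $H(x)$, and hence $t$. The blocks $B_2$ and $B_3$ bound $\varphi$. Thus the diagonal of $Z$ is bounded, and all variables are bounded uniformly in $S$.

In particular, the range of $\mathcal A^*$ meets $\mathbb S^n_+$ only in $0$, so some $X\succ0$ has $\mathcal A(X)=0$. Since $\mathcal A^*$ is injective, the equation $\mathcal A(X')=b$ is solvable. Adding a large multiple of $X$ to $X'$ shows that (D) satisfies the Slater condition.

The blocks $B_4,B_5,B_6$ each have a diagonal entry that is identically zero. One facial reduction step removes these three rows and columns. By Proposition 3.2(1) and (3), there is a pair $(t,W)$ with $B_1\succ0$, $t>0$, $x_N>0$ and $\operatorname{tr}W<\delta$. With $\varphi=t/2$ and $z=0$, the slack is positive definite on the remaining indices. So the degree of singularity is one.

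*Item 2.* Feasibility forces $z=0$ and $\varphi\ge0$, so $v_{\rm P}=0$. The blocks $B_2$ and $B_6$ give

$$\sqrt\epsilon\le\operatorname{val}(-\epsilon I)\le\sqrt{\epsilon(1+\epsilon)}+\epsilon.$$

The claims follow from Section 2.1.

*Item 3.* Let $S_j\to0$ in $\mathcal P$, and let $(t_j,W^j,\varphi_j,z_j)$ be feasible for $S_j$. By item 2, it suffices to show that $\liminf_j\operatorname{val}(S_j)\ge0$. After passing to a subsequence, we may assume that these points converge to a feasible point $(\bar t,\bar W,\bar\varphi,0)$ of (P). We have $0\le\bar\varphi\le\bar t<t_0$.

If $\bar t=0$, then $\operatorname{val}(S_j)\ge z_j-\varphi_j\to0$. Otherwise, fix any $\eta\in(0,\bar t)$. There are two possibilities.

- Suppose that $\bar W=W_{\bar t}$. Then $x_N(\bar t,\bar W)=\xi_N(\bar t)>0$. Replace $\varphi_j$ by $\eta$. This affects only $B_2$ and $B_3$, which now converge to positive definite matrices. So $(t_j,W^j,\eta,z_j)$ is feasible for large $j$.

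- Suppose that $\bar W\ne W_{\bar t}$. Then $\operatorname{tr}\bar W>f(\bar t)$ by Proposition 3.2(2). Take $\tau$ slightly larger than $\bar t$, and approximate $(\tau,W_\tau)$ using Proposition 3.2(3). This gives a pair $(t',W')$ with
$$B_1\succ0,\qquad x_N>0,\qquad t'>\bar t,\qquad\operatorname{tr}W'<\operatorname{tr}\bar W.$$
At $(t',W',\eta,z_j)$, the blocks $B_1,B_2,B_3$ are fixed positive definite matrices. For large $j$, the blocks $B_4$ and $B_5$ dominate their values at $(t_j,W^j)$. The other blocks are unchanged. So this point is feasible for large $j$.

In both cases $\liminf_j\operatorname{val}(S_j)\ge-\eta$. Letting $\eta\downarrow0$ proves continuity.

*Item 4.* Fix a small $\tau>0$, and put $\epsilon=\sqrt{\tau\,\xi_N(\tau)}$. Add $\epsilon$ to the off-diagonal entries of $B_2$. By Example 2.4, arbitrarily small perturbations of $B_4$ and $B_5$ turn these blocks into the constraints

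$$t\ge\tau,\qquad\operatorname{tr}W\le f(\tau).$$

We choose them so that the total perturbation $S$ has $\|S\|_2=\epsilon$.

By Proposition 3.2, every feasible point of (P$_S$) satisfies $f(\tau)\le f(t)\le\operatorname{tr}W\le f(\tau)$. Hence $t=\tau$, $W=W_\tau$ and $x_N=\xi_N(\tau)$. The perturbed $B_2$ now requires $\varphi\ge\epsilon^2/\xi_N(\tau)=\tau$, and $B_6$ requires $z=0$. The point $(\tau,W_\tau,\tau,0)$ is feasible. Thus $S\in\mathcal P$ and $\operatorname{val}(S)=-\tau$.

Every small $\epsilon>0$ arises in this way, and $\epsilon^2=\tau^{1+2^{N-1}}(1+O(\tau))$. Therefore, for small $\epsilon$,

$$\omega_-(\epsilon)\ge\tau=(1+o(1))\,\epsilon^{2/(1+2^{N-1})}\ge\epsilon^{2^{2-N}}.$$

Since $N=g^2$, the proof is complete. $\square$

**Corollary 4.6** *Consider all feasible instances of order $n$ for which (D) satisfies the Slater condition and* val *is continuous at $0$. The supremum of the exponents $\gamma$ such that every such instance satisfies $|\operatorname{val}(S)-v_{\rm P}|=O(\|S\|^\gamma)$ as $S\to0$ in $\mathcal P$ is $2^{-\Theta(n^2)}$. The same is true for the subclass with degree of singularity one and unattained dual.*

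## 5 Conclusion

Without the Slater condition, the increase and the decrease of the optimal value are governed by different quantities. When the dual is feasible but unattained, the increase beyond the duality gap has an exponent with denominator at most $2^{n-1}$. Even when the optimal value is continuous and the degree of singularity is one, the decrease can have an exponent as small as $2^{-\Omega(n^2)}$.

For strictly feasible duals, our upper and lower bounds agree up to the constant multiplying $n^2$. We have not determined that constant. We also do not know whether the factor $\log n$ in Theorem 4.4 is needed when the dual fails the Slater condition.

## Appendix A Proof of Lemma 4.1

The argument adapts the Vandermonde proof that a subspace invariant under a scaling is spanned by homogeneous vectors.

For $z\ne0$, let $\nu(z)\ge0$ be the order of $\epsilon\mapsto N_\epsilon(z)$, and set $\nu(0)=\infty$. By the triangle inequality, the sets $\{z:\nu(z)\ge a\}$ form a chain of subspaces. Choose a basis $e_1,\dots,e_r$ that contains a basis of each of them. It can be chosen to be orthonormal, or to contain a given nonzero vector. With $a_i:=\nu(e_i)$, we have

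$$\nu\Big(\sum_iz_ie_i\Big)=\min\{a_i:z_i\ne0\}.\tag{A.1}$$

The upper estimate in the lemma follows from the triangle inequality.

Suppose that the lower estimate fails. Then the minimum of $N_\epsilon(\sum_ix_i\epsilon^{-a_i}e_i)$ over unit vectors $x$ tends to $0$, since it is semialgebraic in $\epsilon$. Choose a semialgebraic minimizer $x(\epsilon)$. It converges to a unit vector $x(0)$.

Expand $u(\epsilon):=\sum_ix_i(\epsilon)\epsilon^{-a_i}e_i$ in a Puiseux series. Let

$$\tilde u(\epsilon)=\sum_{l=1}^J\epsilon^{t_l}u_l,\qquad t_1<\dots<t_J\le0,$$

be the sum of its terms with nonpositive exponent. Since $u-\tilde u\to0$ and $N_\epsilon\le N_1$ for $\epsilon\le1$, we have $N_\epsilon(\tilde u(\epsilon))\to0$. By monotonicity,

$$N_\epsilon\big(\tilde u(2^j\epsilon)\big)\le N_{2^j\epsilon}\big(\tilde u(2^j\epsilon)\big)\to0,\qquad j=0,\dots,J-1.$$

The Vandermonde matrix $(2^{jt_l})$ is invertible. So each $\epsilon^{t_l}u_l$ is a fixed linear combination of the vectors $\tilde u(2^j\epsilon)$. Thus $N_\epsilon(\epsilon^{t_l}u_l)\to0$, which means that $\nu(u_l)>-t_l$ for all $l$.

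Now choose $i$ with $x_i(0)\ne0$. The coefficient $u_l$ with $t_l=-a_i$ has $e_i$-coordinate $x_i(0)$. By (A.1), $\nu(u_l)\le a_i=-t_l$, a contradiction. $\square$
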